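\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.05in]{geometry}

\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\Z{\mathbb{Z}}
\def\S{\mathbb{S}}\def\T{\mathbb{T}}\def\M{\mathbb{M}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\bo{\mathbf{o}}\def\ba{\mathbf{a}}
\def\bZ{\mathbf{Z}}\def\bC{\mathbf{C}}\def\bB{\mathbf{B}}\def\bA{\mathbf{A}}
\def\bL{\mathbf{L}}\def\bM{\mathbf{M}}\def\bU{\mathbf{U}}\def\bPhi{\mathbf{\Phi}}
\def\cD{\mathcal{D}}\def\cP{\mathcal{P}}\def\vt{\vartheta}\def\ep{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}

\title{Time Varying Isotropic Vector Random Fields on Spherical Caps:\\ the Exact Range of the Ultraspherical Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
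\maketitle

\noindent{\bf Abstract}\quad
If a vector random field is isotropic and mean square continuous on a sphere and stationary in time, its covariance is an ultraspherical series whose coefficients are stationary covariance matrix functions. We prove that an expansion of this kind holds at distances up to $2r-\pi$ when the field is given only on a cap of angular radius $r>\pi/2$, in every dimension and for any number of components. No longer range can be guaranteed, and none at all when $r\le\pi/2$. The same range is exact for balls in compact two-point homogeneous spaces of diameter $\pi$, except that for real projective spaces of even dimension only the upper bound is proved. For caps of radius $r\le\pi/2$ in spheres of dimension at least two, we characterize the covariances by means of ultraspherical functions of real degree. For $r>\pi/2$ we also obtain a series representation of the field on the concentric cap of radius $r-\pi/2$.

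\medskip
\noindent{\bf Mathematics Subject Classification (2020)}\quad 60G60 $\cdot$ 42A82 $\cdot$ 43A35 $\cdot$ 62M30

\section{Introduction}

Let $\{\bZ(\x;t),\ \x\in D,\ t\in\T\}$ be a real $m$-variate random field with finite variances. Here $D$ is an open part of the unit sphere $\S^d\subset\R^{d+1}$, and $\T$ is $\R$ or $\Z$. Write $\vt(\x,\y)$ for the geodesic distance. We call the field \emph{isotropic on $D$ and stationary on $\T$} if its mean is constant and
$$\cov(\bZ(\x;t_1),\bZ(\y;t_2))=\bC(\vt(\x,\y);t_1-t_2),\qquad \x,\y\in D,\ t_1,t_2\in\T .$$
If it is also mean square continuous in $\x$, we say that $\bC$ is a \emph{covariance on $D\times\T$}. Apart from continuity, this amounts to $\bC(\theta;-t)=\bC(\theta;t)'$ together with
\begin{equation}\label{pd}
\sum_{i,j}\ba_i'\,\bC(\vt(\x_i,\x_j);t_i-t_j)\,\ba_j\ge0
\end{equation}
for all finite families $\x_i\in D$, $t_i\in\T$, $\ba_i\in\R^m$.

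For $D=\S^d$, Ma \cite[Theorem 1]{Ma} extended Schoenberg's theorem \cite{Sch} by expanding $\{\bC(\theta;t)+\bC(\theta;-t)\}/2$ in ultraspherical polynomials of $\cos\theta$, with stationary covariance matrix functions as coefficients. Expansions that need no symmetrization are given in \cite{BP} for $m=1$ and in \cite{APFM} for general $m$. The sphere is replaced by a compact two-point homogeneous space in \cite{MM}, and scalar kernels on compact Gelfand pairs are treated in \cite{BPP}. All these results assume (\ref{pd}) on the entire space. A field may, however, be defined or isotropic only on a region, such as a cap
$$D_r=\{\x:\vt(\x,\bo)<r\},\qquad 0<r\le\pi .$$

In Euclidean space nothing is lost by such a restriction, since a continuous isotropic covariance on a ball extends to the whole space. This is due to Krein \cite{Kr} on the line and Rudin \cite{Ru} in general; see also \cite{Nu}, and \cite{PFEP} for product domains. For parts of spheres the closest works are \cite{BX}, on quadrants, and that of Lu \cite{Lu}. Lu showed that on every proper closed subset of a compact two-point homogeneous space some radial function is positive definite without being so on the whole space. This leaves the question of whether the function can be repaired by changing it at long distances only, that is, of how far the expansion remains valid.

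We answer this question for caps. The expansion holds on $[0,2r-\pi]$ if $r>\pi/2$ (Theorem 1), and this range is exact (Theorem 3). The choice $r=\pi$ gives back Ma's theorem. On spheres, validity is proved by a short gluing argument that also applies to other regions. That argument is unavailable in projective spaces, where a different one gives the same range, the even-dimensional real projective spaces excepted (Theorem 2). For caps no larger than a hemisphere in $\S^d$, $d\ge2$, Theorem 4 gives the general form that replaces the series.

These results are stated in Section 2. Section 3 turns from the covariance to the field itself, Section 4 records what remains open, and Section 5 contains the proofs.

\section{Covariance Matrix Structures}

We first collect some facts on Jacobi functions; see \cite{Sz,Ko}. For $\alpha,\beta\ge-\frac12$ put
$$\rho=\tfrac12(\alpha+\beta+1),\qquad \nu_n=n+\rho,\qquad \lambda_n=n(n+2\rho),\qquad n\in\N_0 .$$
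The letter $\lambda$ always stands for $\nu^2-\rho^2$. Let $w$ be the probability density on $[0,\pi]$ proportional to $\sin^{2\alpha+1}(\theta/2)\cos^{2\beta+1}(\theta/2)$. The function
$$R_\xi(\theta)={}_2F_1\big(-\xi,\ \xi+2\rho;\ \alpha+1;\ \sin^2(\theta/2)\big),\qquad 0\le\theta<\pi,$$
solves $w^{-1}(wu')'=-\xi(\xi+2\rho)u$ with $u(0)=1$, $u'(0)=0$. The $R_n$, $n\in\N_0$, are Jacobi polynomials in $\cos\theta$, and form an orthogonal basis of $L^2(w)$. The numbers $h_n=1/\int R_n^2w$ grow at most polynomially, and for $\rho>0$
\begin{equation}\label{hn}
h_n=h_n^{\alpha,\beta}=\mathrm{const}\cdot\nu_n\,\frac{\Gamma(n+2\rho)\,\Gamma(n+\alpha+1)}{n!\,\Gamma(n+\beta+1)} .
\end{equation}
The reflection $\theta\mapsto\pi-\theta$ interchanges $\alpha$ and $\beta$ in the orthonormal system $\sqrt{h_n}R_n$, up to the sign $(-1)^n$.

Let $\M$ be a compact connected two-point homogeneous space of dimension $d$ and diameter $\pi$, with invariant probability measure $\sigma$. The definitions of Section 1 apply to it unchanged. Its parameters are $\alpha=(d-2)/2$ and $\beta=\alpha,-\frac12,0,1,3$ for the sphere, the real, complex and quaternionic projective spaces, and the Cayley plane, respectively \cite{MM}. The distance from a fixed point has density $w$, and
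\begin{equation}\label{add}
h_nR_n(\vt(\x,\y))=\sum_{k=1}^{h_n}S_{nk}(\x)S_{nk}(\y),
\end{equation}
where the $S_{nk}$ are a real orthonormal basis of the $\lambda_n$-eigenspace of $-\Delta$ in $L^2(\sigma)$. Thus $R_n$ is positive definite on $\M$ and $|R_n|\le1$. On $\S^d$ we have $\rho=(d-1)/2$ and $R_n(\theta)=P_n^{(\rho)}(\cos\theta)/P_n^{(\rho)}(1)$, the normalized ultraspherical polynomial, read as $\cos n\theta$ when $d=1$.

Let $\cD_s$ be the space of real even smooth functions with compact support in $(-s,s)$, and let $\cP_s$ be the space of their Fourier transforms. By the classical Paley--Wiener theorem, $\cP_s$ consists of the even entire functions, real on $\R$, such that $|F(\nu)|\le c_j(1+|\nu|)^{-j}e^{s'|\mathrm{Im}\,\nu|}$ for all $j$ and some $s'<s$. Two known tools will be used. The first is essentially Koornwinder's theorem for Jacobi series \cite{Ko}.

\begin{lemma}
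Let $\alpha,\beta\ge-\frac12$ and $0<s\le\pi$.

(i) The map $g\mapsto\hat g(\nu)=\int_0^\pi gR_{\nu-\rho}\,w$ is a bijection from $\cD_s$ onto $\cP_s$. Its inverse is $\check F=\sum_nh_nF(\nu_n)R_n$ on $[0,\pi]$.

(ii) For $F\in\cP_s$ there is $s'<s$ such that $k_F(\theta,\theta')=\sum_nh_nF(\nu_n)R_n(\theta)R_n(\theta')$ vanishes when $|\theta-\theta'|\ge s'$.
\end{lemma}

The second is the basic step of positive definite completion \cite{DG,GJSW}, with time added.

\begin{lemma}
Let a metric space $X$ be the union of open sets $X_1,X_2$. For $i=1,2$, let $\bPhi_i(\x,\y;t)$ be the covariance matrix function of a field on $X_i\times\T$ that is mean square continuous in $\x$ and stationary in time. If $\bPhi_1=\bPhi_2$ for $\x,\y\in X_1\cap X_2$, then both are restrictions of one such function on $X$.
\end{lemma}

We call $\{\bB_n(t),\,n\in\N_0\}$ a \emph{covariance sequence} if each $\bB_n$ is an $m\times m$ stationary covariance matrix function on $\T$ and $\sum_n\tr\bB_n(0)<\infty$. By (\ref{add}), $\sum_n\bB_n(t)R_n(\theta)$ is then a covariance on $\M\times\T$.

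\begin{theorem}
Let $d\ge1$, let $K\subset\S^d$ be closed and nonempty, and suppose that
$$\delta(K)=\max_{\gamma\in O(d+1)}\dist(K,\gamma K)>0 .$$
For every covariance $\bC$ on $(\S^d\setminus K)\times\T$ there is a covariance sequence such that
\begin{equation}\label{main}
\bC(\theta;t)=\sum_{n=0}^\infty\bB_n(t)R_n(\theta),\qquad t\in\T,
\end{equation}
for $0\le\theta<\delta(K)$. In particular, a covariance on $D_r\times\T$ with $\pi/2<r\le\pi$ has the form (\ref{main}) for $0\le\theta\le2r-\pi$.
\end{theorem}

The matrices $\bB_n(t)$ need not be symmetric. If $\T=\R$ and $\bC(0;t)$ is continuous, so is each $\bB_n(t)$, because the nonnegative numbers $\tr\{\bB_n(0)-\bB_n(t)\}$ add up to $\tr\{\bC(0;0)-\bC(0;t)\}$.

\medskip
\noindent{\bf Example 1}\quad Taking $\gamma=-I$ shows that $\delta(K)\ge\pi-\diam K$. If $K$ consists of two opposite polar caps of radius $a<\pi/4$, a quarter turn gives $\delta(K)\ge\pi/2-2a$. Isotropy between latitudes $80^\circ$S and $80^\circ$N therefore forces the form (\ref{main}) at all distances below $70^\circ$.

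\medskip
In a projective space the complement of a ball contains a hyperplane, and any two hyperplanes meet. The analogue of $\delta(K)$ is thus zero. The conclusion survives nonetheless.

\begin{theorem}
Let $\M$ be a complex or quaternionic projective space, the Cayley plane, or a real projective space of odd dimension $d\ge3$. If $\pi/2<r\le\pi$, every covariance on $D_r\times\T$ has the form (\ref{main}), with a covariance sequence, for $0\le\theta\le2r-\pi$.
\end{theorem}

Neither range can be lengthened, even for smooth scalar fields that do not depend on time.

\begin{theorem}
Let $\M$ be any compact connected two-point homogeneous space of diameter $\pi$. Let $0<r<\pi$ and $\max(0,2r-\pi)<\delta\le\pi$. There is a smooth function $c$ on $[0,\pi]$ such that $c(\vt(\x,\y))$ is positive definite on $D_r$, while no series $\sum_nb_nR_n$ with $b_n\ge0$ and $\sum_nb_n<\infty$ equals $c$ on $[0,\delta)$.
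\end{theorem}

For $r\le\pi/2$, then, integer degrees need not suffice on any prescribed interval. Real degrees do suffice on spheres, and they give a necessary and sufficient condition.

\begin{theorem}
Let $\M=\S^d$ with $d\ge2$, and let $0<r\le\pi/2$. Let $\bC$ be an $m\times m$ matrix function on $[0,2r)\times\T$, continuous in $\theta$, with $\bC(\theta;-t)=\bC(\theta;t)'$. Then $\bC$ is a covariance on $D_r\times\T$ if and only if, for every $k\in\N_0$, it can be written as
\begin{equation}\label{real}
\bC(\theta;t)=\sum_{n<k}\mathbf{H}_{kn}(t)R_n(\theta)+\int_{[k,\infty)}R_\xi(\theta)\,\bB^{(k)}(d\xi;t),\qquad 0\le\theta<2r,\ t\in\T .
\end{equation}
Here the $\mathbf{H}_{kn}(t)$ are arbitrary matrices, each $\bB^{(k)}(\cdot\,;t)$ is a finite matrix-valued Borel measure, and $\bB^{(k)}(J;\cdot)$ is a stationary covariance matrix function for every Borel set $J$.
\end{theorem}

The case $k=0$ is (\ref{main}) with the sum replaced by an integral, valid at every distance in the cap.

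Theorems 2 and 4 rest on a reformulation of (\ref{pd}). Let $\bC$ be bounded and continuous in $\theta$ on the distances that occur in $D_r$. These fill $[0,\pi]$ if $r>\pi/2$; otherwise extend $\bC$ by zero from $[0,2r)$. For rapidly decreasing $F$ put
$$\bA_n(t)=h_n\int_0^\pi\bC(\theta;t)R_n(\theta)w(\theta)\,d\theta,\qquad
\bL(F;t)=\sum_nF(\nu_n)\bA_n(t)=\int_0^\pi\bC\,\check F\,w .$$
Call a polynomial $p$ in $\lambda$ \emph{admissible} if
$$\sum_{i,j}\ba_i'\,\bL(p\,G_iG_j;t_i-t_j)\,\ba_j\ge0$$
for all finite families $G_i\in\cP_r$, $t_i\in\T$, $\ba_i\in\R^m$.

\begin{lemma}
(i) If $\bC$ is a covariance on $D_r\times\T$ in $\M$, every polynomial in $\lambda$ with nonnegative coefficients is admissible.

(ii) On $\S^d$ with $d\ge2$, inequality (\ref{pd}) holds on $D_r$ if and only if $Q_k=\prod_{j<k}(\lambda-\lambda_j)$ is admissible for every $k\in\N_0$.
\end{lemma}

\noindent{\bf Example 2}\quad Let $d\ge2$, $r<\pi/2$, and let $\xi>0$ be a non-integer. The function $R_\xi$ has the form (\ref{real}) for every $k\le\xi$. Yet it is not positive definite on $D_r$, because $\bL(F)=F(\xi+\rho)$ for $F\in\cP_{2r}$ and $Q_{\lceil\xi\rceil+1}$ is negative at $\nu=\xi+\rho$. So no finite set of values of $k$ suffices in Theorem 4.

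\section{Series Representations}

Given the coefficients in Theorem 1, Ma's constructions \cite[Theorems 4 and 5]{Ma} produce a field on the whole sphere with the covariance of $\bZ$ at distances below $\delta(K)$. The next theorem represents $\bZ$ itself, and extends its distribution as well as its covariance.

We call a field \emph{strictly isotropic and stationary} on $D\times\T$ if the finite families $\{\bZ(\x_i;t_i)\}$ and $\{\bZ(\gamma\x_i;t_i+s)\}$ have the same law whenever $\gamma\in O(d+1)$, $s\in\T$, and all the points $\x_i,\gamma\x_i$ lie in $D$.

\begin{theorem}
Let $K$ be as in Theorem 1 and $D=\S^d\setminus K$. Let $W$ be a subset of $D$ in which all distances are less than $\delta(K)$.

(i) Suppose that $\bZ$ is isotropic and mean square continuous on $D$ and stationary on $\T$, and let $\bB_n$ be as in (\ref{main}). On an enlarged probability space there are mutually uncorrelated, centred, wide-sense stationary processes $\bU_{nk}(t)$, with covariance matrix functions $\bB_n(t)/h_n$, such that in mean square
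$$\bZ(\x;t)=\mathrm{E}\bZ(\x;t)+\sum_{n=0}^\infty\sum_{k=1}^{h_n}\bU_{nk}(t)S_{nk}(\x),\qquad \x\in W,\ t\in\T .$$

(ii) Suppose that $\bZ$ is strictly isotropic and stationary on $D\times\T$ and continuous in probability in $\x$; no moments are required. Then there is a strictly isotropic and stationary field on $\S^d\times\T$ that has the same law as $\bZ$ on $W\times\T$, simultaneously for all such sets $W$.
\end{theorem}

For $D=D_r$ with $r>\pi/2$ one may take $W=D_{r-\pi/2}$. Applying Theorem 3 to Gaussian fields shows that this radius cannot be increased in either part when $r<\pi$. Part (ii) preserves the marginal law, so it covers binary, log-Gaussian or $\chi^2$ marginals, for which not every covariance sequence is attainable.

\section{Concluding Remarks}

For $\pi/2<r<\pi$ the function $\bC$ is defined on all of $[0,\pi]$ and has its own coefficients $\bA_n(t)$. These are in general not the $\bB_n(t)$ of (\ref{main}). In the example that proves Theorem 3, the coefficient of degree zero is $-1$.

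Two questions are not settled here. The proof of Theorem 2 needs $2\rho$ to be an integer, so for real projective spaces of even dimension we have only the upper bound of Theorem 3. Also, the range $\delta(K)$ is shown to be exact only for caps. For the two polar gaps of Example 1, Theorems 1 and 3 place the best range between $\pi/2-2a$ and $\pi-2a$.

\section{Proofs}

\subsection{Proofs of the lemmas}

\emph{Lemma 1.} The function $u=R_{\nu-\rho}(\theta)$ is even and entire in $\nu$. Fix $s'<\pi$ and let $\eta=|u'|^2+|\nu|^2|u|^2$. On $(0,s']$ the ratio $w'/w$ is bounded below, and $\big||\nu|^2-\nu^2\big|=2|\nu||\mathrm{Im}\,\nu|$. The differential equation therefore gives $\eta'\le(2|\mathrm{Im}\,\nu|+c)\eta$ for $|\nu|\ge1$. As $\eta(0)=|\nu|^2$, it follows that
\begin{equation}\label{growth}
|R_{\nu-\rho}(\theta)|\le c_{s'}\,e^{\theta|\mathrm{Im}\,\nu|},\qquad 0\le\theta\le s',\ \nu\in\mathbb{C}.
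\end{equation}
The operator $g\mapsto w^{-1}(wg')'$ preserves $\cD_s$ and multiplies $\hat g$ by $-\lambda$. Hence $\hat g\in\cP_s$, and $g=\sum h_n\hat g(\nu_n)R_n$ by completeness.

For (ii), take $g\in C_c^\infty(0,\pi)$. The smooth function $u(\tau,\theta)=\sum h_n\hat g(\nu_n)\cos(\nu_n\tau)R_n(\theta)$ satisfies
$$u_{\tau\tau}=w^{-1}(wu_\theta)_\theta-\rho^2u,\qquad u(0,\cdot)=g,\qquad u_\tau(0,\cdot)=0,$$
and $u_\theta=0$ at $\theta=0,\pi$. The energy $\int(u_\tau^2+u_\theta^2+\rho^2u^2)w$ cannot increase on an interval whose ends either move inward at unit speed or stay at $0$ or $\pi$. So $u(\tau,\cdot)$ is supported within distance $|\tau|$ of the support of $g$. Write $F(\nu)=\int f(\tau)\cos(\nu\tau)\,d\tau$ with $f\in\cD_s$. Then $\int k_F(\theta,\cdot)\,g\,w=\int f(\tau)u(\tau,\theta)\,d\tau$, which gives (ii).

Finally, $\check F=k_F(\cdot,0)$ belongs to $\cD_s$. Its transform agrees with $F$ at every $\nu_n$, and both have exponential type less than $\pi$. They coincide by Carlson's theorem.

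\medskip
\emph{Lemma 2.} Let $H_i$ be the closed span of the components of the $i$th centred field. The subspaces of $H_1$ and $H_2$ spanned by the variables at sites of $X_1\cap X_2$ are canonically isometric. Identify them with one space $H_0$, and embed both fields in
$$H=H_0\oplus(H_1\ominus H_0)\oplus(H_2\ominus H_0).$$
This defines one $H$-valued field on $X\times\T$, continuous in $\x$ because the $X_i$ are open. The time shifts of $H_1$ and $H_2$ map $H_0$ onto itself and agree there, so they combine into a group of orthogonal operators on $H$. The Gram kernel of the new field is therefore stationary in time, and it is the required function.

\medskip
\emph{Lemma 3.} Regard $g\in\cD_r$ as the function $g(\vt(\x,\bo))$ on $\M$. Write
$$[f_1,f_2]_t=\iint\bC(\vt(\x,\y);t)f_1(\x)f_2(\y)\,d\sigma(\x)\,d\sigma(\y).$$
By continuity, (\ref{pd}) is equivalent to $\sum\ba_i'[f_i,f_j]_{t_i-t_j}\ba_j\ge0$ for continuous $f_i$ with compact support in $D_r$. By the Funk--Hecke formula, the operator with kernel $\bC$ acts on the $n$th eigenspace as $\bA_n(t)/h_n$. Hence $[g_1,g_2]_t=\bL(\hat g_1\hat g_2;t)$.

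(i) This identity and Lemma 1 show that $1$ is admissible. The Laplacian of $\M$ is a Casimir operator $\sum_lX_l^2$. The Killing fields $X_l$ are skew-adjoint, commute with the integral operator, and do not enlarge supports. Thus $\sum_l[X_lg_1,X_lg_2]_t=\bL(\lambda\hat g_1\hat g_2;t)$, and $\lambda$ is admissible. Multiplying all the $G_i$ by a power of $\lambda$ gives the other monomials.

(ii) Write $\x=(\x_*,z)$ with $z=\x'\bo$, and view $g$ as a function of $z$. For a homogeneous harmonic polynomial $Y$ of degree $k$ on $\R^d$, put $T_Yg=Y(\x_*)g^{(k)}(z)$. It is classical that $T_YR_n$ is a spherical harmonic of degree $n$, equal to zero if $n<k$ \cite{Mu}. Integrating by parts $k$ times with the ultraspherical equation gives
$$\int T_YR_n\;T_{\tilde Y}R_n\,d\sigma=\langle Y,\tilde Y\rangle\,Q_k(\lambda_n)/h_n,$$
where the inner product is that of the uniform distribution on $\S^{d-1}$. Consequently
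$$[T_Yg_1,T_{\tilde Y}g_2]_t=\langle Y,\tilde Y\rangle\,\bL(Q_k\hat g_1\hat g_2;t).$$
Letting $Y$ run through an orthonormal basis, we see that positivity on the span of the $T_Yg$ is equivalent to admissibility of all the $Q_k$. Every function in $\cD_r$ is the $k$th derivative in $z$ of another one. So this span contains all products of a polynomial in $\x$ with a function in $\cD_r$. The Stone--Weierstrass theorem completes the proof.

\medskip
We also fix a family of mollifiers. For $0<\ep\le1$ choose a nonnegative $g_\ep\in\cD_\ep$ with $\int_0^\pi g_\ep w=1$, and put $\chi_\ep=\hat g_\ep\in\cP_\ep$, using the parameters of $\M$. Then $\chi_\ep(\rho)=1$, and $\chi_\ep\to1$ locally uniformly as $\ep\to0$. By (\ref{growth}) the $\chi_\ep$ are uniformly bounded on $\R$. The inverse transform of $\chi_\ep^j$ is the $j$-fold convolution of $g_\ep$ on $\M$, which is a probability density. For a covariance $\bC$ this gives
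\begin{equation}\label{moll}
|\tr\bL(\chi_\ep^j;0)|\le\tr\bC(0;0),\qquad j\in\N .
\end{equation}

\subsection{Proof of Theorem 1}

We complete the kernel and then average it. This two-step device was used on amenable groups by Bakonyi and Timotin \cite{BT}.

Put $D=\S^d\setminus K$ and choose $\gamma$ with $\dist(K,\gamma K)=\delta(K)$. The open sets $D$ and $\gamma D$ cover the sphere. The kernel $\bC(\vt(\x,\y);t)$ is the covariance of $\bZ(\x;t)$ on the first set and of $\bZ(\gamma^{-1}\x;t)$ on the second. Lemma 2 gives a common extension $\bPhi$ to $\S^d$.

A set contained in neither $D$ nor $\gamma D$ meets both $K$ and $\gamma K$. Hence $\bPhi(\x,\y;t)=\bC(\vt(\x,\y);t)$ whenever $\vt(\x,\y)<\delta(K)$. The Haar average
$$\tilde\bC(\vt(\x,\y);t)=\int_{O(d+1)}\bPhi(u\x,u\y;t)\,du$$
is therefore a covariance on $\S^d\times\T$ that equals $\bC$ for $\theta<\delta(K)$.

It remains to expand $\tilde\bC$, as in \cite{BP,APFM}. Put $\bB_n(t)=h_n\int\tilde\bC(\cdot\,;t)R_nw$, so that $\bB_n(-t)=\bB_n(t)'$. For fixed $t_i$ and $\ba_i$, the scalar function $\sum\ba_i'\tilde\bC(\theta;t_i-t_j)\ba_j$ is continuous and positive definite on $\S^d$. By Schoenberg's theorem \cite{Sch}, its coefficients $\sum\ba_i'\bB_n(t_i-t_j)\ba_j$ are nonnegative and summable. Thus $\{\bB_n\}$ is a covariance sequence. The entries of $\bB_n(t)$ are bounded by $\tr\bB_n(0)$, so $\sum\bB_n(t)R_n$ converges uniformly. Its sum has the same coefficients as $\tilde\bC$ and hence equals it.

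For $D=D_r$ the set $K$ is a closed cap of radius $\pi-r$, and $\dist(K,-K)=2r-\pi$. The endpoint $\theta=2r-\pi$ follows by continuity.

\subsection{Proof of Theorem 2}

In the spaces concerned, $2\rho$ is a positive integer. We move the coefficients $\bA_n$ to an auxiliary Jacobi system with the same $\rho$, and glue on the interval $[0,\pi]$. Take
$$(\alpha_1,\beta_1)=(\rho-\tfrac12,\rho-\tfrac12)\ \text{ if $2\rho$ is even},\qquad(\alpha_1,\beta_1)=(\rho,\rho-1)\ \text{ if $2\rho$ is odd}.$$
Let $w_1$ be its weight and $e_n$ its orthonormal functions. Put $P(\nu)=\prod_{j=1}^{2\rho-1}(\nu+j-\rho)$, so that $P(\nu_n)=\Gamma(n+2\rho)/n!$.

By (\ref{hn}), $h_n^{\alpha_1,\beta_1}$ and $h_n^{\beta_1,\alpha_1}$ are, up to positive constants, the values at $\nu_n$ of $\nu P$ and $\nu P$ in the even case, and of $\nu^2P$ and $P$ in the odd case. Each of these polynomials is a product of factors $\nu^2-b^2=\lambda+(\rho^2-b^2)$ with $0\le b<\rho$. By Lemma 3(i), all of them are admissible.

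For small $\ep<r-\pi/2$ define the continuous kernel
$$\bPhi_\ep(\theta,\theta';t)=\sum_n\chi_\ep(\nu_n)^2\bA_n(t)\,e_n(\theta)e_n(\theta').$$
Let $g\in\cD_{r-\ep}$. Lemma 1, for the parameters $(\alpha_1,\beta_1)$ and $(\beta_1,\alpha_1)$, gives $G,\tilde G\in\cP_{r-\ep}$ with
$$\int g\,e_nw_1=(h_n^{\alpha_1,\beta_1})^{1/2}G(\nu_n),\qquad
\int g(\pi-\cdot)\,e_nw_1=(-1)^n(h_n^{\beta_1,\alpha_1})^{1/2}\tilde G(\nu_n).$$
Both $\chi_\ep G$ and $\chi_\ep\tilde G$ lie in $\cP_r$, and the signs cancel in the quadratic form. Admissibility therefore shows that $\bPhi_\ep$ is positive definite on $[0,r-\ep)\times\T$ and on $(\pi-r+\ep,\pi]\times\T$.

By Lemma 2 there is a time-stationary covariance $\tilde\bPhi_\ep$ on $[0,\pi]$, continuous in $(\theta,\theta')$, that equals $\bPhi_\ep$ whenever $|\theta-\theta'|<\delta_\ep=2r-\pi-2\ep$. Put
$$\bB_n^\ep(t)=\iint\tilde\bPhi_\ep(\theta,\theta';t)\,e_n(\theta)e_n(\theta')\,w_1(\theta)w_1(\theta')\,d\theta\,d\theta' .$$
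These are stationary covariance matrix functions. By Mercer's theorem and (\ref{moll}),
$$\sum_n\tr\bB_n^\ep(0)=\int\tr\bPhi_\ep(\theta,\theta;0)\,w_1(\theta)\,d\theta=\tr\bL(\chi_\ep^2;0)\le\tr\bC(0;0).$$
For $F\in\cP_{\delta_\ep}$, the kernel $k_F$ of the auxiliary system is supported where $\tilde\bPhi_\ep=\bPhi_\ep$, by Lemma 1(ii). Integrating both kernels against it yields
\begin{equation}\label{pair}
\sum_nF(\nu_n)\bB_n^\ep(t)=\bL(\chi_\ep^2F;t).
\end{equation}

The entries of $\bB_n^\ep(t)$ are uniformly bounded. By Tychonoff's theorem, along a subnet $\ep\to0$ we have $\bB_n^\ep(t)\to\bB_n(t)$ for all $n$ and $t$, and the limit is a covariance sequence. Now take $g\in\cD_{2r-\pi}$ and let $F=\hat g$ for the parameters of $\M$. Then (\ref{pair}) holds for all small $\ep$. Since $F$ decreases rapidly, the tails of both series are uniformly small, and we may pass to the limit:
$$\int g\sum_n\bB_n(t)R_n\,w=\int g\,\bC(\cdot\,;t)\,w .$$
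As $g$ is arbitrary and both functions are continuous, (\ref{main}) holds on $[0,2r-\pi]$.

\subsection{Proof of Theorem 3}

Put $a=\pi-r$. We shall construct $\Psi\in\cP_a$ and $F\in\cP_\delta$ such that
\begin{equation}\label{goal}
\Psi(\nu_0)=F(\nu_0)=1,\qquad F(\nu_n)\ge0\ \ (n\in\N),\qquad\sum_{n\ge1}n(n+1)h_n^2\Psi(\nu_n)^2F(\nu_n)<1 .
\end{equation}

\emph{Step 1: these functions suffice.} Put $\psi_n=h_n\Psi(\nu_n)R_n(\pi)$ and define the smooth function
$$c=-1+\sum_{n\ge1}n(n+1)\psi_n^2R_n .$$
Lemma 1(ii) with $\theta'=\pi$ gives $1+\sum_{n\ge1}\psi_nR_n(\theta)=0$ for $\theta\le r$. For $\x_i\in D_r$ and real $y_i$, let
$$Y_n=\sum_iy_iR_n(\vt(\x_i,\bo)),\qquad V_n=\sum_{i,j}y_iy_jR_n(\vt(\x_i,\x_j)).$$
Since $R_n$ is positive definite with $R_n(0)=1$, we have $Y_n^2\le V_n$. Using $\sum_{n\ge1}1/(n(n+1))=1$ and the Cauchy--Schwarz inequality,
$$\Big(\sum_iy_i\Big)^2=\Big(\sum_{n\ge1}\psi_nY_n\Big)^2\le\sum_{n\ge1}n(n+1)\psi_n^2V_n .$$
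So $c$ is positive definite on $D_r$.

On the other hand, $|R_n(\pi)|\le1$ and (\ref{goal}) give
$$\int c\,\check Fw=-1+\sum_{n\ge1}n(n+1)\psi_n^2F(\nu_n)<0 .$$
The function $\check F$ is supported in $[0,\delta)$. If $c$ were equal there to $\sum b_nR_n$ with summable $b_n\ge0$, the integral would be $\sum b_nF(\nu_n)\ge0$, a contradiction.

\emph{Step 2: construction.} Polynomials with zeros at consecutive eigenvalues are familiar obstructions in noncommutative moment problems; compare \cite{FS}. We combine one with a product over the even eigenvalues, which is shared between $\Psi$ and $F$.

The assumptions on $\delta$ allow us to choose integers $M\ge1$ and $0\le p\le M$ with $1-2a/\pi<p/M<\delta/\pi$. Fix $\ep$ so small that
$$\frac{p\pi}{2M}+\ep<\frac\delta2,\qquad\frac{(M-p)\pi}{2M}+\ep<a,$$
and put $\chi=\chi_\ep$. For $1\le l\le M$ let
$$\Pi_l(\nu)=\prod_{\substack{j\ge1\\ j\equiv l\ (\mathrm{mod}\ M)}}\Big(1-\frac{\lambda}{\lambda_{2j}}\Big)
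=\frac{\Gamma\big(\frac lM\big)\Gamma\big(\frac{l+\rho}M\big)}{\Gamma\big(\frac{2l+\rho-\nu}{2M}\big)\Gamma\big(\frac{2l+\rho+\nu}{2M}\big)} .$$
The reflection formula and Stirling's formula give $|\Pi_l(\nu)|\le\mathrm{const}\cdot(1+|\nu|)e^{\pi|\mathrm{Im}\,\nu|/(2M)}$. For $N\in\N$, let $\Pi_{l,N}$ be the same product restricted to $j>N$. It obeys a bound of the same kind. Define
$$q=\prod_{j=1}^{2N}\Big(1-\frac\lambda{\lambda_j}\Big),\qquad
F=q\Big(\chi\prod_{l\le p}\Pi_{l,N}\Big)^2,\qquad\Psi=\chi\prod_{l>p}\Pi_{l,N}.$$
Then $F\in\cP_\delta$, $\Psi\in\cP_a$, and both equal $1$ at $\nu_0$. The polynomial $q$ vanishes at $\lambda_1,\dots,\lambda_{2N}$ and is positive beyond, so $F(\nu_n)\ge0$.

Let $\Pi=\Pi_1\cdots\Pi_M$, which does not depend on $N$. At $\nu=\nu_n$ with $n>2N$,
$$\Psi^2F=\chi^4\Pi^2\prod_{j=1}^N\frac{\lambda_{2j}}{\lambda_{2j-1}}\prod_{j=1}^N\frac{\lambda_n-\lambda_{2j-1}}{\lambda_n-\lambda_{2j}}
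\le\chi^4\Pi^2\,\frac{\lambda_{2N}}{\lambda_1}\,\frac{\lambda_n-\lambda_1}{\lambda_n-\lambda_{2N}}\le\chi^4\Pi^2\lambda_n^2 .$$
Here we used $\lambda_{2j}<\lambda_{2j+1}$ to telescope the products, and then $\lambda_{j+1}-\lambda_j\ge1$. The sum in (\ref{goal}) is thus at most
$$\sum_{n>2N}n(n+1)h_n^2\lambda_n^2\,\chi(\nu_n)^4\,\Pi(\nu_n)^2 .$$
This is the tail of a convergent series whose terms are independent of $N$, because $\chi$ decreases rapidly. It is less than $1$ for large $N$.

\subsection{Proof of Theorem 4}

\emph{Sufficiency.} Fix $r'<r$ and form $\bL$ for the cap $D_{r'}$, on which $\bC$ is bounded. By (\ref{real}), (\ref{growth}) and Lemma 1(i), for $F\in\cP_{2r'}$,
$$\bL(F;t)=\sum_{n<k}F(\nu_n)\mathbf{H}_{kn}(t)+\int_{[k,\infty)}F(\xi+\rho)\,\bB^{(k)}(d\xi;t).$$
For $F=Q_kG_iG_j$ the finite sum vanishes, and $Q_k>0$ on the range of integration. Approximating the integrand by simple functions shows that $Q_k$ is admissible. By Lemma 3(ii), (\ref{pd}) holds on every $D_{r'}$, hence on $D_r$.

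\emph{Necessity.} We follow the operator method of the extension theorems \cite{Kr,Nu}, with a lower bound on the spectrum. Fix $k$. By Lemma 3(ii), $Q_k$ and $Q_{k+1}$ are admissible. The first fact gives a real Hilbert space spanned by vectors $v(G,t,\ba)$, linear in $G\in\cP_r$ and in $\ba\in\R^m$, with
$$\langle v(G_1,t_1,\ba_1),v(G_2,t_2,\ba_2)\rangle=\ba_1'\,\bL(Q_kG_1G_2;t_1-t_2)\,\ba_2 .$$
The operator $S:v(G,t,\ba)\mapsto v(\nu^2G,t,\ba)$ is symmetric, and hence well defined, on their linear span. Since $Q_{k+1}=(\nu^2-\nu_k^2)Q_k$, the second fact says that $S\ge\nu_k^2$. Its Friedrichs extension has the same lower bound \cite[Theorem X.23]{RS}. It commutes with the time shifts, since these preserve $S$ and its domain. Write this extension as $\Lambda^2$ with $\Lambda\ge\nu_k$, and let $\mathcal E$ be the spectral measure of $\Lambda$.

Let $\chi=\chi_\ep$ with $\ep\le r/4$, and consider $u(\tau)=v(\chi\cos(\tau\nu),t,\ba)$ for $|\tau|<r-\ep$. The $\bA_n(t)$ grow at most polynomially, so $u$ is twice differentiable, with $u''=-\Lambda^2u$ and $u'(0)=0$. Projecting onto bounded spectral intervals gives
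\begin{equation}\label{wave}
u(\tau)=\cos(\tau\Lambda)\,v(\chi,t,\ba).
\end{equation}
Define finite matrix-valued measures on $[\nu_k,\infty)$ by
$$\ba_1'\,\bM_\chi(J;t_1-t_2)\,\ba_2=\langle\mathcal E(J)v(\chi,t_1,\ba_1),v(\chi,t_2,\ba_2)\rangle .$$
Each $\bM_\chi(J;\cdot)$ is a stationary covariance matrix function. From (\ref{wave}) and $\cos2x=2\cos^2x-1$,
$$\bL(Q_k\chi^2\cos(2\tau\nu);t)=\int\cos(2\tau\nu)\,\bM_\chi(d\nu;t).$$
Integration in $\tau$ gives
\begin{equation}\label{rep}
\bL(Q_k\chi^2F;t)=\int F(\nu)\,\bM_\chi(d\nu;t),\qquad F\in\cP_{2r-2\ep}.
\end{equation}

For two such mollifiers, integrating (\ref{wave}) shows that
$$\tilde\chi(\Lambda)v(\chi,t,\ba)=v(\chi\tilde\chi,t,\ba)=\chi(\Lambda)v(\tilde\chi,t,\ba).$$
Hence $\tilde\chi^2\bM_\chi=\chi^2\bM_{\tilde\chi}$. On any bounded set $\chi_\ep\ge\frac12$ for small $\ep$, and $Q_k$ is bounded away from zero on $[\nu_k,\infty)$. There is therefore one locally finite $\bB(d\nu;t)$ with $\bM_{\chi_\ep}=\chi_\ep^2Q_k\bB$ for all $\ep\le r/4$. Its value on each bounded Borel set is a stationary covariance matrix function. An even entire function that vanishes at $\nu_0,\dots,\nu_{k-1}$ is divisible by $Q_k$, so (\ref{rep}) becomes
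\begin{equation}\label{rep2}
\bL(\chi_\ep^2F;t)=\int\chi_\ep^2F\,\bB(d\nu;t)\qquad\text{if }F\in\cP_{2r-2\ep}\text{ and }F(\nu_j)=0\text{ for }j<k .
\end{equation}

To see that $\bB$ is finite, choose $\ell\in\cP_r$ with $\ell(\nu_j)=1$ for $j<k$, and take $F=\chi_\ep^2(1-\ell)$ and $t=0$ in (\ref{rep2}). The trace of the left side stays bounded as $\ep\to0$, by (\ref{moll}) and the rapid decrease of $\ell$. Outside a bounded set $1-\ell\ge\frac12$, so Fatou's lemma shows that the measure $\tr\bB(\cdot\,;0)$ is finite. It dominates the entries of every $\bB(\cdot\,;t)$.

We may now let $\ep\to0$ in (\ref{rep2}). This gives $\bL(F;t)=\int F\,\bB(d\nu;t)$ for all $F\in\cP_{2r}$ that vanish at $\nu_0,\dots,\nu_{k-1}$. By Lemma 1(i), the continuous function
$$\bC(\theta;t)-\int R_{\nu-\rho}(\theta)\,\bB(d\nu;t),\qquad0\le\theta<2r,$$
is then orthogonal to every $g\in\cD_{2r}$ that is orthogonal to $R_0,\dots,R_{k-1}$. So it is a linear combination of these polynomials. With $\xi=\nu-\rho$ this is (\ref{real}).

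\subsection{Proof of Theorem 5}

(i) On a second probability space take independent centred Gaussian processes $\tilde\bU_{nk}$ with covariances $\bB_n/h_n$, and put $\tilde\bZ=\sum\tilde\bU_{nk}S_{nk}$. By (\ref{add}) and Theorem 1, $\tilde\bZ$ and $\bZ$ have the same covariance on $W\times\T$. Sending the components of $\tilde\bZ(\x;t)$, $\x\in W$, to those of $\bZ(\x;t)-\mathrm{E}\bZ(\x;t)$ thus defines an isometry $V$ on their closed span.

Let $V$ be the identity on the orthogonal complement of this span among the centred variables of the second space. On the product space, centred variables from different factors are orthogonal, so $V$ is still an isometry. The processes $\bU_{nk}=V\tilde\bU_{nk}$ have the stated properties.

(ii) We glue by conditional independence, as in Vorob'ev's theorem \cite{Vo}. With $\gamma$ as in the proof of Theorem 1, put $\bZ^*(\x;t)=\bZ(\gamma^{-1}\x;t)$ on $\gamma D$. The fields $\bZ$ and $\bZ^*$ have the same law $\mathrm P_0$ on $(D\cap\gamma D)\times\T$.

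Take finite sets $I\subset D\times\T$ and $I^*\subset K\times\T\subset\gamma D\times\T$. Let $p_I(\omega,\cdot)$ and $p^*_{I^*}(\omega,\cdot)$ be regular conditional laws of $\bZ|_I$ and $\bZ^*|_{I^*}$, given that the respective field equals $\omega$ on $(D\cap\gamma D)\times\T$. They exist because the target spaces are Euclidean. The laws
$$\int p_I(\omega,\cdot)\otimes p^*_{I^*}(\omega,\cdot)\,\mathrm P_0(d\omega)$$
are consistent and invariant under time shifts. Kolmogorov's theorem gives a time-stationary field $\mathbf Y$ on $\S^d\times\T$ with the law of $\bZ$ on $D$ and that of $\bZ^*$ on $\gamma D$. It is continuous in probability in $\x$.

We can therefore average the finite-dimensional laws of $\mathbf Y(u\x;t)$ over $u\in O(d+1)$. The averages are consistent and define a strictly isotropic and stationary field. For every $u$, the set $uW$ lies in $D$ or in $\gamma D$, since it cannot meet both $K$ and $\gamma K$. On $W\times\T$, each of the averaged laws is thus that of $\bZ$, and so is their average.

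\begin{thebibliography}{99}\small
\bibitem{APFM} A. Alegr\'ia, E. Porcu, R. Furrer, J. Mateu, Covariance functions for multivariate Gaussian fields evolving temporally over planet Earth, arXiv:1701.06010.
\bibitem{BT} M. Bakonyi, D. Timotin, Extensions of positive definite functions on amenable groups, Canad. Math. Bull. 54 (2011), 3--11.
\bibitem{BPP} C. Berg, A. P. Peron, E. Porcu, Orthogonal expansions related to compact Gelfand pairs, arXiv:1612.03718.
\bibitem{BP} C. Berg, E. Porcu, From Schoenberg coefficients to Schoenberg functions, Constr. Approx. 45 (2017), 217--241.
\bibitem{BX} M. Buhmann, Y. Xu, Positive definite functions on a regular domain, arXiv:2204.05696.
\bibitem{DG} H. Dym, I. Gohberg, Extensions of band matrices with band inverses, Linear Algebra Appl. 36 (1981), 1--24.
\bibitem{FS} J. Friedrich, K. Schm\"udgen, $n$-positivity of unbounded $*$-representations, Math. Nachr. 141 (1989), 233--250.
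\bibitem{GJSW} R. Grone, C. R. Johnson, E. M. S\'a, H. Wolkowicz, Positive definite completions of partial Hermitian matrices, Linear Algebra Appl. 58 (1984), 109--124.
\bibitem{Ko} T. Koornwinder, A new proof of a Paley--Wiener type theorem for the Jacobi transform, Ark. Mat. 13 (1975), 145--159.
\bibitem{Kr} M. G. Krein, Sur le probl\`eme du prolongement des fonctions hermitiennes positives et continues, Dokl. Akad. Nauk SSSR 26 (1940), 17--22.
\bibitem{Lu} T. Lu, Positive definite radial functions on a domain, Statist. Probab. Lett. 226 (2025), 110520.
\bibitem{Ma} C. Ma, Time varying isotropic vector random fields on spheres, J. Theoret. Probab. 30 (2017), 1763--1785.
\bibitem{MM} C. Ma, A. Malyarenko, Time-varying isotropic vector random fields on compact two-point homogeneous spaces, J. Theoret. Probab. 33 (2020), 319--339.
\bibitem{Mu} C. M\"uller, Analysis of Spherical Symmetries in Euclidean Spaces, Springer, 1998.
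\bibitem{Nu} A. E. Nussbaum, Integral representation of functions and distributions positive definite relative to the orthogonal group, Trans. Amer. Math. Soc. 175 (1973), 355--387.
\bibitem{PFEP} E. Porcu, S. F. Feng, X. Emery, A. P. Peron, Rudin extension theorems on product spaces, turning bands, and random fields on balls cross time, arXiv:2204.05032.
\bibitem{RS} M. Reed, B. Simon, Methods of Modern Mathematical Physics II, Academic Press, 1975.
\bibitem{Ru} W. Rudin, An extension theorem for positive-definite functions, Duke Math. J. 37 (1970), 49--53.
\bibitem{Sch} I. J. Schoenberg, Positive definite functions on spheres, Duke Math. J. 9 (1942), 96--108.
\bibitem{Sz} G. Szeg\H{o}, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., 1975.
\bibitem{Vo} N. N. Vorob'ev, Consistent families of measures and their extensions, Theory Probab. Appl. 7 (1962), 147--163.
\end{thebibliography}

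\end{document}
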